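# Polynomial complexity of a predictor-corrector Metropolis method for strongly regular generalized complementarity problems with small nonsmooth blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized predictor-corrector method is given for the generalized nonlinear complementarity problem over a product of arbitrary closed convex cones of dimension at most $d$. The data are Lipschitz and may be nondifferentiable inside blocks of at most $d$ variables, while their mixed second differences between blocks are bounded. The only regularity hypothesis is that the solution is a globally Lipschitz function of additive perturbations. For fixed $d$, the expected work is polynomial in the dimension, the condition number, a Kantorovich number of the coupling, and $\log(1/\varepsilon)$. Exact arithmetic and Jacobians at almost every point are assumed. No monotonicity, P-property, semismoothness or nonsingularity of Clarke Jacobians is needed. The corrector is a Metropolis walk weighted by the determinant of the Newton matrix, and its spectral gap is bounded through a blockwise Piola identity.

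Keywords: generalized complementarity problem, strong regularity, nonsmooth equations, polynomial complexity, spectral gap

## 1 Introduction

Let $C\subset R^n$ be a product of closed convex cones, let $C^*$ be its dual cone, and let $f,g:R^n\to R^n$. The generalized nonlinear complementarity problem (GNCP) asks for $x$ with

$$s=f(x)\in C,\qquad t=g(x)\in C^*,\qquad s^Tt=0. \tag{1}$$

For $C=R^n_+$ this is the problem studied by Su and Lu [1]. It contains the nonlinear complementarity problem, where $g(x)=x$, and the system of equations $f(x)=0$, where $g=f$.

Su and Lu proved global convergence of a predictor-corrector smoothing Newton method when $f,g$ are continuously differentiable, Lipschitz, and satisfy

$$\max_i\,[f_i(x)-f_i(x')][g_i(x)-g_i(x')]\ge\rho\|x-x'\|^2 . \tag{2}$$

They give no bound on the work. Condition (2) does two jobs. It makes the problem well posed, and it keeps the smoothed Newton matrices nonsingular. The first property is a global form of Robinson's strong regularity [2]. We ask whether it suffices for an efficient method when the second property is lost.

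Global results for smoothing methods rest on a $P_0$-property or a uniform nonsingularity condition [3-5]. Polynomial bounds for interior point methods rest on monotonicity or a bounded handicap [6, 7]. Without such conditions, there are convergence theorems for path search [8], finite algorithms for piecewise linear homeomorphisms [9], and local methods for piecewise smooth maps [10]. These do not give polynomial bounds. For merely Lipschitz maps, Newton's iteration can cycle even in one variable [11]. Damped Newton steps do have a polynomial bound when the whole Jacobian is Lipschitz [12], but the projection onto a cone generally lacks this property.

Our main result, Theorem 4.6, has the following hypotheses.

- The maps $f,g$ are $L$-Lipschitz, and the solution is $\sigma$-Lipschitz under additive perturbations of $f$ and $g$.
- Every factor of $C$ has dimension at most $d$.
- The variables split into blocks of size at most $d$, and the mixed second differences of $f$ and $g$ between blocks are bounded by $M_0$.

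From a starting point with residual $R_0$, we find a point within $\varepsilon\le\sigma R_0$ of the solution using an expected number

$$O\!\left((9\sigma L)^{d+2}\,n^4\ln(2n\sigma L)\left[1+\sigma^2M_0R_0+\ln\frac{\sigma R_0}{\varepsilon}\right]\right) \tag{3}$$

of function and Jacobian evaluations. Each is followed by $O(n^3)$ real operations, and the implied constant is absolute. The coupling may be dense, and the cones need not be polyhedral or symmetric. We know of no earlier bound under these hypotheses that is subexponential in $n$. The result follows from Theorem 4.4 on bi-Lipschitz equations, which also allows large blocks whose nonsmooth part has small rank.

Example 2.5 shows that smoothing functions chosen independently of the data cannot keep the Newton matrices nonsingular on this class. We therefore leave the equation $H(z)=0$ unsmoothed and replace its right-hand side by a smooth probability density. The pullback of this density under $H$ contains the factor $|\det H'|$. This factor may be discontinuous, and it may vary exponentially in the dimension on arbitrarily small balls. We prove that a Metropolis walk which moves one block at a time nevertheless mixes rapidly.

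Known mixing bounds for such walks assume log-concavity [13, 14], or isoperimetry together with a regular log-density [15]. They do not apply here. Several of our tools are borrowed:

- Sampling as a means of optimization is analysed in [16], and sampling from measure-preserving bi-Lipschitz images of convex sets in [17].
- The duality argument based on Bochner's identity is classical; see [18].
- The closest work in method is that of Kook and Vempala [19], who use divergences of vector fields to bound spectral gaps of hit-and-run walks on convex bodies.
- The Fisher information of a proposal is used in [20] to transfer Poincaré inequalities to Metropolis chains.

The new ingredient is Lemma 2.7. It shows that the cancellation in Piola's identity takes place inside each block, so the nonsmooth part of the Jacobian is never differentiated.

Section 2 contains the reformulation and the analytic lemmas. Section 3 states the algorithm, Section 4 proves the complexity bounds, and Section 5 concludes.

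We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. The projection onto $C$ is $\Pi_C$, the adjugate of a matrix $A$ is $\operatorname{adj}A$, and $e_i$ is the $i$th unit vector. We put $1/0=\infty$.

## 2 Preliminaries

### 2.1 DEFINITION

A map $H:R^m\to R^m$ is *$\kappa$-regular* if, for all $z,z'$,

$$\|z-z'\|\le\|H(z)-H(z')\|\le\kappa\|z-z'\|.$$

Every bi-Lipschitz map has this form after multiplication by a constant.

### 2.2 DEFINITION

Partition $\{1,\dots,m\}$ into nonempty blocks $I_1,\dots,I_N$, and let $E_j$ be the orthogonal projection onto the coordinates in $I_j$. A map $H$ has *coupling at most $M$* if

$$\|H(z+\xi+\eta)-H(z+\xi)-H(z+\eta)+H(z)\|\le M\|\xi\|\,\|\eta\| \tag{4}$$

for all $z$, all $j$, and all $\xi,\eta$ with $E_j\xi=\xi$ and $E_j\eta=0$.

Such a map is of *type $(M,r)$*, where $0\le r\le m$, if the following also holds. Whenever $H$ is differentiable at two points $z,z'$ that differ in only one block, $H'(z')-H'(z)$ is the sum of a matrix of rank at most $r$ and a matrix of norm at most $M\|z'-z\|$.

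If $z,z'$ differ only in block $j$, letting $\eta\to0$ in (4) gives

$$\|(H'(z')-H'(z))(I-E_j)\|\le M\|z'-z\|.$$

Hence coupling at most $M$ implies type $(M,d)$ when all blocks have size at most $d\le m$.

The model case is

$$H(z)=S(z)+\sum_j\Phi_j(E_jz),$$

where $S'$ is $M$-Lipschitz and the $\Phi_j$ are arbitrary Lipschitz maps. If each $\Phi_j$ takes values in a subspace of dimension $r$, then $H$ is of type $(M,r)$ whatever the sizes of the blocks.

### 2.3 LEMMA

*A $\kappa$-regular map $H$ is a homeomorphism of $R^m$ onto itself. The set $\Omega$ where it is differentiable has full measure. On $\Omega$, the singular values of $H'$ lie in $[1,\kappa]$ and $\det H'$ has constant sign. For every measurable $\varphi\ge0$,*

$$\int\varphi(H(z))\,|\det H'(z)|\,dz=\int\varphi(w)\,dw. \tag{5}$$

Proof. The range is open by invariance of domain and closed by the lower bound in Definition 2.1. Differentiability almost everywhere is Rademacher's theorem, and (5) is the area formula [21]. The bounds on singular values follow from the definition. At $z\in\Omega$ the sign of $\det H'(z)$ is the local degree of $H$, which is constant for a homeomorphism [22]. ∎

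For the GNCP, define

$$H_0(x,y)=\begin{pmatrix}f(x)-\Pi_C(y)\\ g(x)-\Pi_C(y)+y\end{pmatrix}. \tag{6}$$

Let GNCP$(a,b)$ denote problem (1) with $f-a$ and $g-b$ in place of $f$ and $g$.

### 2.4 LEMMA

*$H_0(x,y)=(a,b)$ if and only if $x$ solves GNCP$(a,b)$ and $y=f(x)-a-g(x)+b$.*

Proof. By Moreau's decomposition, $y\mapsto(\Pi_C(y),\Pi_C(y)-y)$ is a bijection onto the set of pairs $(s,t)\in C\times C^*$ with $s^Tt=0$. Its inverse is $(s,t)\mapsto s-t$. ∎

A smoothing Newton method replaces a nonsmooth function by a smooth one that works for all admissible data. The next example shows that this can be impossible for a block of two variables. It serves only as motivation.

### 2.5 EXAMPLE

Let $\omega_i$, with $i$ taken modulo 5, be the consecutive vertices of a regular pentagon centred at the origin. For $z$ in the sector spanned by $\omega_i,\omega_{i+1}$, write $z=\lambda_i\omega_i+\lambda_{i+1}\omega_{i+1}$ and set the other three $\lambda_k$ to zero. This defines a piecewise linear map $\lambda:R^2\to R^5$.

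Call a $2\times5$ matrix $A$ admissible if its columns are nonzero and go once around the origin, with consecutive angles in $(0,\pi)$. Then $A\lambda$ is bi-Lipschitz, so $f=g=A\lambda$ satisfies (2). However, *no $C^1$ map $\Lambda$ at bounded distance from $\lambda$ has $A\Lambda'$ everywhere nonsingular for all admissible $A$.*

Suppose that such a $\Lambda$ exists. Each $A\Lambda$ is a proper local homeomorphism of the plane, and so is injective.

Every $\xi\in R^5$ with $\xi_k,\xi_{k+2}>0$ lies in the kernel of an admissible matrix. To see this, take columns $k,k+1,k+3,k+4$ to be $(\tau,0),(0,1),(-1,-1),(1,-1)$. Determine column $k+2$ from $A\xi=0$, and take $\tau$ large. Consequently no difference $\Lambda(z)-\Lambda(z')$ has two nonadjacent positive coordinates.

Put $a_k=\inf\Lambda_k$, and let $z'$ tend to infinity along $\omega_{k+3}+\omega_{k+4}$. For each fixed $z$, coordinates $k+3$ and $k+4$ of $\Lambda(z')-\Lambda(z)$ are eventually positive. Coordinates $k$ and $k+2$ are then nonpositive. Thus $\Lambda_k(z')\to a_k$ and $\Lambda_{k+2}(z')\to a_{k+2}$.

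Considering $\Lambda(z)-\Lambda(z')$ now shows that $\{k:\Lambda_k(z)>a_k\}$ lies within an adjacent pair. The remaining coordinates are at their minima and have zero gradient. Since $\Lambda'$ has rank two, this set is exactly an adjacent pair. It is therefore locally constant, hence constant. Three coordinates of $\Lambda$ are then constant, which is impossible because every $\lambda_k$ is unbounded.

We now introduce the density that takes the place of a smoothing function. Put

$$p(w)=e^{-V(w)},\qquad V(w)=\sum_{i=1}^m\ln(2\cosh^2w_i).$$

This is a probability density whose coordinates have mean zero and variance $\pi^2/12<1$. The function $V$ is convex, $V(0)=m\ln2$, and $\|\nabla V\|\le2\sqrt m$. Let

$$\mathcal L\psi=\operatorname{tr}\nabla^2\psi-\nabla V^T\nabla\psi .$$

The following lemma is standard; compare [18].

### 2.6 LEMMA

*(a) For $\psi\in C_c^\infty(R^m)$,*

$$\int\|\nabla^2\psi\|_F^2\,p\le\|\mathcal L\psi\|_p^2,\qquad \|\nabla\psi\|_p\le2\|\mathcal L\psi\|_p .$$

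*(b) The functions $\mathcal L\psi$, with $\psi\in C_c^\infty(R^m)$, form a dense subspace of the mean-zero functions in $L^2(p)$.*

Proof. (a) Integration by parts gives Bochner's identity

$$\int(\mathcal L\psi)^2p=\int\|\nabla^2\psi\|_F^2\,p+\int\nabla\psi^T\nabla^2V\,\nabla\psi\;p .$$

The first bound follows because $V$ is convex.

In one dimension, $\int_t^\infty p=(1-\tanh t)/2\le p(t)$ for $t\ge0$. Integration by parts therefore gives

$$\int_0^\infty(\psi-\psi(0))^2p\le2\int_0^\infty|\psi-\psi(0)|\,|\psi'|\,p .$$

The Cauchy-Schwarz inequality and symmetry yield $\operatorname{Var}_p\psi\le4\|\psi'\|_p^2$. Variance is subadditive over independent coordinates, so $\operatorname{Var}_p\psi\le4\|\nabla\psi\|_p^2$ in every dimension. With $\bar\psi=\int\psi p$, we obtain

$$\|\nabla\psi\|_p^2=-\int(\psi-\bar\psi)\,\mathcal L\psi\;p\le2\|\nabla\psi\|_p\|\mathcal L\psi\|_p .$$

(b) Each $\mathcal L\psi$ has mean zero. If $\varphi\in L^2(p)$ is orthogonal to all of them, then $\varphi$ is smooth by elliptic regularity and $\mathcal L\varphi=0$. For $\theta\in C_c^\infty$, integration by parts gives

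$$\int\|\nabla(\theta\varphi)\|^2p=\int\varphi^2\|\nabla\theta\|^2p.$$

Take $\theta=1$ on larger and larger balls, with $\sup\|\nabla\theta\|\to0$. It follows that $\varphi$ is constant. ∎

Piola's identity says that each column of $\operatorname{adj}H'$ has zero divergence. We need control of the divergence in each block separately.

### 2.7 LEMMA

*Let $H$ be $\kappa$-regular, with coupling at most $M$ and $\det H'>0$ on $\Omega$. For $v\in C_c^\infty(R^m;R^m)$ put*

$$U=(\operatorname{adj}H')\,v(H),\qquad P_j=H'E_j(H')^{-1}.$$

*Then, in the sense of distributions,*

$$\operatorname{div}(E_jU)=\det H'\,\big[\operatorname{tr}(v'(H)P_j)+\beta_j\big], \tag{7}$$

*where the $\beta_j$ are functions that satisfy, almost everywhere,*

$$|\beta_j|\le mM\|v(H)\|,\qquad \sum_j\beta_j=0 .$$

Proof. Let $H_\tau$ be a mollification of $H$ by a nonnegative kernel of width $\tau$. As $\tau\to0$, we have $H_\tau\to H$ uniformly, and $H_\tau'\to H'$ boundedly almost everywhere.

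Inequality (4) passes to $H_\tau$. Hence

$$\|H_\tau''[\xi,\eta]\|\le M\|\xi\|\|\eta\|\qquad\text{if }E_j\xi=\xi,\ E_j\eta=0. \tag{8}$$

For $i,l$ in different blocks, the distribution $Q_{il}=\partial_i\partial_lH$ is therefore a bounded function. Its mollification $\partial_i\partial_lH_\tau$ converges to it boundedly almost everywhere. Thus $Q[\xi,\eta]=\sum\xi_i\eta_lQ_{il}$ obeys the bound (8) almost everywhere.

For a square matrix $J$, consider the polynomial

$$T_{ik,lb}(J)=\frac{\partial(\operatorname{adj}J)_{ik}}{\partial J_{bl}}.$$

If $J$ has inverse $G$, then

$$T_{ik,lb}(J)=\det J\,(G_{ik}G_{lb}-G_{ib}G_{lk}). \tag{9}$$

This changes sign when $i$ and $l$ are exchanged. By continuity the same is true for singular $J$.

Put $U_\tau=(\operatorname{adj}H_\tau')v(H_\tau)$. The chain rule gives

$$\operatorname{div}(E_jU_\tau)=\operatorname{tr}\!\big(E_j(\operatorname{adj}H_\tau')\,v'(H_\tau)H_\tau'\big)+\sum_{i\in I_j}\sum_{l,k,b}T_{ik,lb}(H_\tau')\,v_k(H_\tau)\,\partial_i\partial_l(H_\tau)_b .$$

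In the last sum, the terms with both $i,l\in I_j$ cancel, because $T$ is antisymmetric and second derivatives are symmetric. Every remaining term converges boundedly almost everywhere, and so does $U_\tau$. We may therefore pass to the limit in the sense of distributions.

Write $G=(H')^{-1}$ and $\zeta=Gv(H)$. By (9), the limit is (7) with

$$\beta_j=\sum_{i\in I_j,\ l\notin I_j}\big[\zeta_i(GQ_{il})_l-\zeta_l(GQ_{il})_i\big].$$

The summand is antisymmetric in $i,l$, so $\sum_j\beta_j=0$. Also,

$$\beta_j=\sum_{l\notin I_j}\big(GQ[E_j\zeta,e_l]\big)_l-\sum_{i\in I_j}\big(GQ[e_i,\zeta-E_j\zeta]\big)_i .$$

Since $\|G\|\le1$, each of these $m$ terms has absolute value at most $M\|v(H)\|$. ∎

## 3 Algorithm

Throughout this section, $H$ is $\kappa$-regular and of type $(M,r)$. For a centre $c\in R^m$ and a smoothing parameter $u>0$, define

$$\mu_{c,u}(z)=u^{-m}\,p\!\left(\frac{H(z)-c}{u}\right)|\det H'(z)|\qquad(z\in\Omega), \tag{10}$$

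and set $\mu_{c,u}=0$ outside $\Omega$. By (5), this is the density of $H^{-1}(c+uW)$ when $W$ has density $p$.

Let $Z\in R^m$ have independent coordinates with density

$$q(t)=\tfrac{15}{16}(1-t^2)^2,\qquad -1\le t\le1.$$

This is the density of the median of five independent uniform points in $[-1,1]$. It satisfies $\int q'^2/q=10$.

A *block move* from $z$ is defined as follows. Put $h=u/(\kappa m)$, choose $j$ uniformly from $\{1,\dots,N\}$, and draw a new $Z$. Move to $z'=z+hE_jZ$ with probability

$$\alpha(z,z')=\frac12\min\left\{1,\frac{\mu_{c,u}(z')}{\mu_{c,u}(z)}\right\},$$

and otherwise stay at $z$.

We work in exact real arithmetic, with elementary functions and uniform random numbers. An *evaluation* returns $H(z)$ and, if $z\in\Omega$, also $H'(z)$. The blocks and the bounds $\kappa,M,r$ are inputs.

**Algorithm 3.1**

Step 0. Initialization. Choose $z^0\in R^m$ and $\varepsilon>0$. Set $k:=0$ and

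$$\gamma:=\frac1{16000\,\kappa^{r+2}m^2N},\qquad T:=\left\lceil\frac{m\,(6+\ln(\kappa m))}{\gamma}\right\rceil. \tag{11}$$

Step 1. Termination Criterion. If $\|H(z^k)\|\le\varepsilon$, return $z^k$.

Step 2. Predictor Step. Set

$$\delta:=\min\{\|H(z^k)\|,\,1/M\},\qquad c:=\Big(1-\frac{\delta}{\|H(z^k)\|}\Big)H(z^k),\qquad u:=\frac{\delta}{4\sqrt m}.$$

Step 3. Corrector Step. With $h=u/(\kappa m)$, draw a point uniformly from $z^k+[-h,h]^m$. Apply $T$ block moves for $\mu_{c,u}$, and call the result $\hat z^k$.

Step 4. Update. If $\|H(\hat z^k)\|\le\|H(z^k)\|-\delta/2$, call the iteration successful and set $z^{k+1}:=\hat z^k$. Otherwise set $z^{k+1}:=z^k$. Increase $k$ by one and return to Step 1.

The predictor always ensures that

$$Mu\sqrt m\le1. \tag{12}$$

### 3.1 LEMMA

*Assume (12). If $z,z'\in\Omega$ differ in only one block and $\|z'-z\|\le h\sqrt m$, then*

$$\alpha(z,z')\ge\tfrac12e^{-3}\kappa^{-r}.$$

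Proof. The arguments of $p$ in (10) differ in norm by at most $\kappa h\sqrt m/u=1/\sqrt m$. Since $\|\nabla V\|\le2\sqrt m$, the two values of $p$ differ by a factor of at most $e^2$.

By (12), $M\|z'-z\|\le1/m$. So $X=H'(z')^{-1}H'(z)$ is the sum of the identity, a matrix of norm at most $1/m$, and a matrix of rank at most $r$. At most $r$ singular values of $X$ exceed $1+1/m$, and none exceeds $\kappa$. Hence $|\det X|\le e\kappa^r$. ∎

### 3.2 THEOREM

*Algorithm 3.1 is well defined with probability one. The transition operator $\mathcal P$ of a block move is self-adjoint on $L^2(\mu_{c,u})$, with spectrum in $[0,1]$.*

Proof. The first point in Step 3 has an absolutely continuous distribution. Adding an independent increment preserves this property, and so does choosing between the current point and the trial point. Thus every point at which a Jacobian is required lies in $\Omega$ almost surely. The density (10) is positive there.

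The increment is symmetric, and $\mu_{c,u}(z)\alpha(z,z')$ is symmetric in $z,z'$. Hence the chain is reversible. The factor $1/2$ in $\alpha$ makes $\mathcal P$ the average of the identity and a reversible Markov operator. Its spectrum therefore lies in $[0,1]$. ∎

### 3.3 LEMMA

*In every iteration the following hold.*

*(i) A point with density $\mu_{c,u}$ passes the test in Step 4 with probability at least $3/4$.*

*(ii) The initial density in Step 3 is at most $(e^{10}\kappa m)^m\mu_{c,u}$ almost everywhere.*

Proof. (i) Under $\mu_{c,u}$, the mean of $\|H(z)-c\|^2$ is at most $mu^2=\delta^2/16$. By Markov's inequality, $\|H(z)-c\|\le\delta/2$ with probability at least $3/4$. Such a point passes the test, since $\|c\|=\|H(z^k)\|-\delta$.

(ii) On the initial cube,

$$\frac{\|H(z)-c\|}{u}\le\frac{\delta+\kappa h\sqrt m}{u}\le5\sqrt m .$$

Hence $V((H(z)-c)/u)\le m\ln2+10m$. Since $|\det H'|\ge1$, we have $\mu_{c,u}\ge(2u)^{-m}e^{-10m}$ almost everywhere on the cube. The uniform density is $(2h)^{-m}$, and $u/h=\kappa m$. ∎

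## 4 Convergence Properties

We first state the assumptions on the GNCP. We then analyse the algorithm for general equations and apply the result to (6).

### 4.1 ASSUMPTION

The maps $f$ and $g$ are $L$-Lipschitz. There is $\sigma>0$ such that

$$\|x-x'\|\le\sigma\|(a,b)-(a',b')\|$$

whenever $x$ solves GNCP$(a,b)$ and $x'$ solves GNCP$(a',b')$.

### 4.2 ASSUMPTION

Every factor of $C$ has dimension at most $d\le n$. There is a partition of the coordinates of $x$ into blocks of size at most $d$ for which both $f$ and $g$ have coupling at most $M_0$.

The partition of $x$ need not match the factors of $C$. If $f'$ and $g'$ are $M_0$-Lipschitz, any partition has the required coupling.

The central estimate is the following bound on the spectral gap.

### 4.3 THEOREM

*Let $H$ be $\kappa$-regular and of type $(M,r)$, and assume (12). Put $\mu=\mu_{c,u}$. With $\gamma$ as in (11),*

$$\langle\varphi,(I-\mathcal P)\varphi\rangle_\mu\ge\gamma\operatorname{Var}_\mu\varphi\qquad\text{for all }\varphi\in L^2(\mu).$$

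Proof. Replace $H(z)$ by $(H(uz)-c)/u$, which is $\kappa$-regular and of type $(Mu,r)$. We may thus assume

$$c=0,\qquad u=1,\qquad M\le1/\sqrt m,\qquad h=1/(\kappa m).$$

Changing the sign of one component of $H$ does not change $\mu$, so we may also assume $\det H'>0$. Both sides of the claimed inequality are continuous on $L^2(\mu)$. It is therefore enough to treat $\varphi\in C_c^\infty$.

*Step (i): local averages.* Define

$$\varphi_j(z)=\mathbb E\,\varphi(z+hE_jZ),\qquad \Gamma_j(z)=\mathbb E\big[\varphi(z+hE_jZ)-\varphi(z)\big]^2,\qquad \mathcal D=\sum_j\int\Gamma_j\,\mu .$$

By reversibility and Lemma 3.1,

$$\langle\varphi,(I-\mathcal P)\varphi\rangle_\mu=\frac1{2N}\sum_j\int\mathbb E\big[\alpha(z,z')(\varphi(z')-\varphi(z))^2\big]\mu(z)\,dz\ \ge\ \frac{\mathcal D}{4e^3\kappa^rN}, \tag{13}$$

where $z'=z+hE_jZ$.

Let $S$ be the random vector with coordinates $S_i=q'(Z_i)/q(Z_i)$. It has mean zero and covariance $10I$. Integration by parts in $Z$ gives

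$$E_j\nabla\varphi_j(z)=-h^{-1}\,\mathbb E\big[(\varphi(z+hE_jZ)-\varphi(z))\,E_jS\big].$$

Pair this identity with an arbitrary unit vector and use the Cauchy-Schwarz inequality. Together with Jensen's inequality, this gives

$$\|E_j\nabla\varphi_j\|\le\sqrt{10}\,h^{-1}\,\Gamma_j^{1/2},\qquad |\varphi-\varphi_j|\le\Gamma_j^{1/2}. \tag{14}$$

*Step (ii): splitting a function into block divergences.* Fix $\psi\in C_c^\infty$, and apply Lemma 2.7 to $v=p\nabla\psi$. Then

$$U=\mu X,\qquad X=(H')^{-1}\nabla\psi(H).$$

Since $v'=p\,(\nabla^2\psi-\nabla\psi\nabla V^T)$, formula (7) becomes

$$\operatorname{div}(E_jU)=\mu\,b_j,\qquad b_j=\operatorname{tr}(\nabla^2\psi\,P_j)-\nabla V^TP_j\nabla\psi+\beta_j/p . \tag{15}$$

Here $p$ and the derivatives of $\psi$ and $V$ are evaluated at $H(z)$. From $\sum_jP_j=I$ and $\sum_j\beta_j=0$ we obtain

$$\sum_jb_j=(\mathcal L\psi)\circ H. \tag{16}$$

We have $\|P_j\|\le\kappa$, $\|P_j\|_F\le\kappa\sqrt m$ and $|\beta_j|/p\le\sqrt m\,\|\nabla\psi\|$. Therefore

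$$|b_j|\le\kappa\sqrt m\,\big(\|\nabla^2\psi\|_F+3\|\nabla\psi\|\big).$$

By (5) and Lemma 2.6(a),

$$\|b_j\|_\mu\le7\kappa\sqrt m\,\|\mathcal L\psi\|_p,\qquad \|X\|_\mu\le2\|\mathcal L\psi\|_p . \tag{17}$$

*Step (iii): duality.* Each $\varphi_j$ belongs to $C_c^\infty$, so it is a valid test function in (15). Using (16), we get

$$\int\varphi\,(\mathcal L\psi\circ H)\,\mu=\sum_j\int(\varphi-\varphi_j)\,b_j\,\mu-\sum_j\int(E_j\nabla\varphi_j)^TE_jX\,\mu .$$

Apply the Cauchy-Schwarz inequality, (14), (17) and the identity $\sum_j\|E_jX\|^2=\|X\|^2$. Since $N\le m$,

$$\left|\int\varphi\,(\mathcal L\psi\circ H)\,\mu\right|\le\big(7\kappa\sqrt{mN}+2\sqrt{10}\,\kappa m\big)\,\mathcal D^{1/2}\|\mathcal L\psi\|_p\le14\kappa m\,\mathcal D^{1/2}\|\mathcal L\psi\|_p .$$

Composition with $H$ is an isometry of $L^2(p)$ onto $L^2(\mu)$, and it preserves means. By Lemma 2.6(b), the functions $\mathcal L\psi\circ H$ approximate $\varphi-\int\varphi\mu$ in $L^2(\mu)$. Passing to the limit gives

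$$\operatorname{Var}_\mu\varphi\le196\,\kappa^2m^2\,\mathcal D .$$

Combining this with (13) and $784e^3<16000$ proves the theorem. ∎

### 4.4 THEOREM

*Let $H$ be $\kappa$-regular and of type $(M,r)$. Let $0<\varepsilon<\|H(z^0)\|$, and put*

$$K=2M\|H(z^0)\|+\big\lceil\log_2(\|H(z^0)\|/\varepsilon)\big\rceil .$$

*Then Algorithm 3.1 stops almost surely, and its output is within $\varepsilon$ of the unique zero of $H$. The expected number of iterations is at most $2K$. For $0<\eta<1$, it stops within $\lceil4K+8\ln(1/\eta)\rceil$ iterations with probability at least $1-\eta$.*

*Each iteration uses $T+1=O(\kappa^{r+2}m^4\ln(2\kappa m))$ evaluations, with $O(m^3)$ further operations per evaluation.*

Proof. Condition on the history before an iteration. Let $\nu_t$ be the density, relative to $\mu=\mu_{c,u}$, of the point in Step 3 after $t$ moves. Since $\int\nu_0\mu=1$, Lemma 3.3(ii) gives

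$$\|\nu_0-1\|_\mu^2\le(e^{10}\kappa m)^m.$$

By Theorems 3.2 and 4.3 and the choice of $T$,

$$\|\nu_T-1\|_\mu\le e^{-\gamma T}(e^{10}\kappa m)^{m/2}\le e^{-m}<\tfrac12 .$$

Thus the distribution of $\hat z^k$ is within $1/4$ of $\mu$ in total variation. By Lemma 3.3(i), the iteration is successful with conditional probability at least $1/2$.

The residual never increases. A success with $\delta=1/M$ lowers it by at least $1/(2M)$, so there are at most $2M\|H(z^0)\|$ such successes. Every other success at least halves it. Hence the algorithm stops after at most $K$ successes.

The conditional expected waiting time for each success is at most two. This proves the bound on the expectation.

If the algorithm has not stopped after $k\ge4K$ iterations, it has had at most $k/4$ successes. Comparison with $k$ fair coin tosses and Hoeffding's inequality bound the probability of this event by $e^{-k/8}$.

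Finally, regularity gives $\|z^k-H^{-1}(0)\|\le\|H(z^k)\|$. Apart from the evaluation, the cost of a block move is dominated by one determinant. ∎

Theorem 4.4 also applies to networks $\sum_j\Phi_j(A_jx)=0$ of Lipschitz elements with at most $d$ inputs each. The condition is that the map

$$(x,y^1,y^2,\dots)\mapsto\Big(\sum_j\Phi_j(y^j),\ y^1-A_1x,\ y^2-A_2x,\ \dots\Big)$$

be square and bi-Lipschitz. This map is of type $(0,d)$, and $\kappa$ is its condition number.

We now return to the GNCP.

### 4.5 LEMMA

*Under Assumptions 4.1 and 4.2, we have $\sigma L\ge1/\sqrt2$, and the map*

$$H(\tilde x,y)=5\sigma L\,H_0(\tilde x/L,\,y) \tag{18}$$

*is $9\sigma L$-regular and of type $(8\sigma M_0/L,\ d)$.*

Proof. Take two points $z=(\tilde x,y)$ and $z'=(\tilde x',y')$. Put $x=\tilde x/L$ and $x'=\tilde x'/L$, and let

$$\theta=\|H_0(x,y)-H_0(x',y')\|.$$

The projection $\Pi_C$ is firmly nonexpansive, so $y\mapsto(\Pi_C(y),\Pi_C(y)-y)$ is 1-Lipschitz. Consequently

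$$\theta\le\sqrt2\,\|\tilde x-\tilde x'\|+\|y-y'\|\le\sqrt3\,\|z-z'\|. \tag{19}$$

Lemma 2.4 and Assumption 4.1 give $\|\tilde x-\tilde x'\|\le\sigma L\theta$. Taking $y=y'$ and comparing with (19) shows that $\sigma L\ge1/\sqrt2$.

The formula for $y$ in Lemma 2.4 gives

$$\|y-y'\|\le2\|\tilde x-\tilde x'\|+\sqrt2\,\theta\le4\sigma L\theta .$$

Hence $\|z-z'\|\le5\sigma L\theta$. Together with (19) and $5\sqrt3<9$, this proves regularity.

As blocks, take those of $x$ together with the blocks of $y$ given by the factors of $C$. The projection acts separately on each factor, so it contributes nothing to (4). The contribution of $f$ and $g$ is at most

$$5\sigma L\cdot\sqrt2\,M_0/L^2\le8\sigma M_0/L .$$

All blocks have size at most $d$, so the remark after Definition 2.2 gives the type. ∎

### 4.6 THEOREM

*Under Assumptions 4.1 and 4.2, GNCP (1) has a unique solution $x^*$. Take any $x^0\in R^n$ and put*

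$$y^0=f(x^0)-g(x^0),\qquad R_0=\|f(x^0)-\Pi_C(y^0)\|.$$

*For $0<\varepsilon\le\sigma R_0$, apply Algorithm 3.1 to (18), starting from $(Lx^0,y^0)$ with tolerance $L\varepsilon$. Almost surely it returns a point $(\tilde x,y)$ with $\|\tilde x/L-x^*\|\le\varepsilon$.*

*The expected number of evaluations of $f$, $g$, $\Pi_C$ and their Jacobians is bounded by (3). Each evaluation is followed by $O(n^3)$ operations.*

Proof. Existence and uniqueness follow from Lemmas 2.3, 2.4 and 4.5.

Both components of $H_0(x^0,y^0)$ equal $f(x^0)-\Pi_C(y^0)$. Thus $\|H(z^0)\|=5\sqrt2\,\sigma LR_0>L\varepsilon$. Apply Theorem 4.4 with

$$m=2n,\qquad\kappa=9\sigma L,\qquad M=8\sigma M_0/L,\qquad r=d.$$

The number $K$ in that theorem satisfies

$$K\le128\,\sigma^2M_0R_0+\big\lceil\log_2(8\sigma R_0/\varepsilon)\big\rceil .$$

The expected number of evaluations is at most $1+2K(T+1)$, which gives (3). The output is within $L\varepsilon$ of the zero of $H$, whose first component is $Lx^*$. ∎

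### 4.7 COROLLARY

*Let $f,g$ be $L$-Lipschitz and let Assumption 4.2 hold. Write $f^j,g^j$ for their components in the $j$th factor of $C$. Suppose that, for some $\rho>0$ and all $x,x'$,*

$$\max_j\,[f^j(x)-f^j(x')]^T[g^j(x)-g^j(x')]\ge\rho\|x-x'\|^2. \tag{20}$$

*Then Theorem 4.6 holds with $\sigma=2L/\rho$. For $C=R^n_+$, condition (20) is condition (2) of Su and Lu.*

Proof. Let $x,x'$ solve GNCP$(a,b)$ and GNCP$(a',b')$, with complementary pairs $(s,t)$ and $(s',t')$. Put

$$D=\|x-x'\|,\qquad \theta=\|(a,b)-(a',b')\|.$$

In every factor, $(s^j-s'^j)^T(t^j-t'^j)\le0$. Substitute $s=f(x)-a$, $t=g(x)-b$ and their primed versions. Choosing the index that attains the maximum in (20), we obtain

$$\rho D^2\le\sqrt2\,LD\theta+\theta^2/2 .$$

Also, (20) implies $\rho\le L^2$. If $D>2L\theta/\rho$, the right-hand side is at most $(1/\sqrt2+1/8)\rho D^2<\rho D^2$, a contradiction. Hence Assumption 4.1 holds with $\sigma=2L/\rho$. ∎

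## 5 Conclusions

When nonsmoothness is confined to blocks of bounded size or rank, global strong regularity is enough for a polynomial algorithm. Only the second differences between different blocks enter the bound. Inside a block the data may be arbitrary Lipschitz maps, and the cone may be any closed convex cone of bounded dimension.

The result has limits. The method is randomized, it is analysed in exact arithmetic, and its constants are too large for practical use. Its cost is polynomial in the condition number rather than in its logarithm. It is also exponential in $d$, so the hypotheses of [1] alone, which correspond to $d=n$, yield only an exponential bound. We do not know whether the spectral gap stays polynomial when small nonsmooth blocks overlap.
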